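\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wphi}{\widehat{\varphi}}

\begin{document}

\begin{center}
{\Large \textbf{Sharp Error and Cost Bounds for Self-Normalized\\[3pt] Multi-Index Markov Chain Monte Carlo}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
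We study the multi-index Markov chain Monte Carlo (MIMCMC) method of Jasra, Kamatani, Law and Zhou, for posteriors which are discretized in $d$ directions. Its variance theorem concerns a simplified estimator with known normalizing constants, and was conjectured to extend to the self-normalized estimator that is actually computed. We settle this question. Suppose the mixed differences decay at product rates in $L^p$, $p\geq2$. For bounded models we find the worst-case mean square error up to constants. The conjectured bound holds if and only if $p\geq 2d$, so it fails under second moment assumptions whenever $d\geq2$. We also find the worst-case cost exponent. For $p=2$ and $d\geq 2$ the cost $\cO(\varepsilon^{-2})$ is lost once the ratio of the cost rate to the variance rate exceeds $5/6$. A median of $2d+1$ independent runs recovers this cost for every ratio below one, under second moment rates only, and without bounds on the likelihood or the test function. Finally, we verify our assumptions for the stochastic heat equation example of the original work, and reduce its cost bound from $\cO(\varepsilon^{-3})$ to $\cO(\varepsilon^{-2}\log^2\varepsilon)$.

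\medskip
\noindent\textbf{Key words}: Multi-Index Monte Carlo, Markov chain Monte Carlo, Self-normalization, Stochastic Partial Differential Equations.
\end{abstract}

\section{Introduction}

Posterior expectations for a model posed in continuous space and time are computed with two errors, one from discretizing the model and one from sampling. Multilevel Monte Carlo \cite{giles} balances these errors by estimating the differences between consecutive resolutions. When there are $d$ resolutions to choose, multi-index Monte Carlo (MIMC) \cite{mimc} estimates $d$-fold mixed differences instead. If their variance falls faster than their cost grows in every direction, a mean square error (MSE) of $\varepsilon^2$ is reached at the canonical cost $\cO(\varepsilon^{-2})$.

MIMC needs coupled samples from up to $2^d$ laws, and these are rarely available for posteriors. Jasra, Kamatani, Law and Zhou \cite{jklz}, building on \cite{jasra}, run one Markov chain on an approximate coupling and correct each marginal by self-normalized importance sampling. The result is a mixed difference of ratios. Their variance theorem replaces each random denominator by its unknown mean. They conjecture that the same bound holds for the estimator they implement, and leave this open for $d\geq2$.

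Xu, Jasra and Law \cite{xu} bound a self-normalized sequential Monte Carlo (SMC) estimator, but assume a supremum bound on increments carrying arbitrary bounded weights. This is much stronger than a rate for the mixed difference. Law, Walton, Yang and Jasra \cite{mismc} identify self-normalized increments as the obstacle to a theory, and avoid them. Following the ratio estimators of \cite{sst}, they divide two unnormalized multi-index SMC estimators, and Liang et al.~\cite{rmismc} randomize this construction. These are the strongest guarantees for multi-index inference that we know of. They give the canonical cost under second moment rates, for bounded test functions and likelihoods bounded above and away from zero. The estimators take a lower bound on the normalizing constant as an input.

In this article we analyze the self-normalized increments themselves. The answer depends on the order $p$ of the moments in which the mixed differences decay. The error contains $d-1$ further terms which the simplified estimator does not have. We bound them, and construct a model which satisfies all the assumptions of the variance theorem of \cite{jklz} and attains each of them. The conjecture is therefore false as posed, and becomes true exactly when $p\geq 2d$. The further terms can raise the cost exponent, whatever index set and sample sizes are used, and we compute by how much.

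We then remove the loss by taking a median of a fixed number of runs. Medians are a classical way of improving confidence levels \cite{jvv}, also in MCMC \cite{np}. Here they supply the missing moments, and for bounded models we determine exactly how many runs are needed. This gives an MCMC method of canonical cost under the second moment rates of \cite{mismc,rmismc}, for a larger class of models. The likelihood and test function need not be bounded, and nothing has to be known about normalizing constants. The kernels need a spectral gap, but need not be reversible or uniformly ergodic. This generality lets us treat the stochastic partial differential equation (SPDE) example of \cite{jklz}, whose Gaussian likelihood is excluded by the theorems of \cite{jklz,xu,mismc,rmismc}.

Section \ref{sec:model} fixes the setting. Section \ref{sec:approach} contains the error bounds, the lower bounds and the cost analysis, and Section \ref{sec:spde} treats the SPDE. Supporting lemmas are proved in two appendices.

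\section{Modelling Context}\label{sec:model}

Fix data $y$, and let $\pi(\dif x)\propto g(y|x)\mu(\dif x)$ be a posterior with prior $\mu$. We wish to compute $\pi(\varphi)=\int\varphi\,\dif\pi$. For each $\alpha\in\bbN_0^d$ we are given an approximate test function $\varphi_\alpha$ and an approximate posterior
$$
\pi_\alpha(\dif x)\propto g_\alpha(y|x)\mu_\alpha(\dif x),
$$
where $g_\alpha$ is positive and $\mu_\alpha$-integrable. As in \cite{jklz}, we suppose that
\begin{equation}\label{eq:consistent}
\pi_\alpha(\varphi_\alpha)\to\pi(\varphi)\quad\text{as }\min_i\alpha_i\to\infty .
\end{equation}
Throughout, $c$ and $C$ are positive constants which may change between occurrences. They may depend on $d$, on fixed exponents and on the constants in the assumptions, but never on $\alpha$, a sample size or the tolerance $\varepsilon$. We write $a\asymp b$ if $cb\leq a\leq Cb$.

\subsection{MIMC Methods}

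Given $\alpha$, let $A=\{i:\alpha_i>0\}$. For $u\subseteq A$ let $\alpha(u)=\alpha-\sum_{i\in u}e_i$, where the $e_i$ are the unit vectors. For a family $x=(x_u)_{u\subseteq A}$ of vectors and $B\subseteq A$, set
$$
\Delta_Bx_u=\sum_{v\subseteq B}(-1)^{|v|}x_{u\cup v}\quad(u\subseteq A\setminus B),\qquad
[x]_B=\max_{u\subseteq A\setminus B}|\Delta_Bx_u| .
$$
In particular $[x]_\emptyset=\max_u|x_u|$. For families of functions these definitions apply pointwise. The multi-increment of \cite{mimc} is $\Delta x=\Delta_Ax_\emptyset$, and MIMC estimates
$$
\vartheta_\alpha=\Delta\pi_\alpha(\varphi_\alpha)=\sum_{u\subseteq A}(-1)^{|u|}\pi_{\alpha(u)}(\varphi_{\alpha(u)})
$$
independently for each $\alpha$ in a finite set $\cI$. If $\sum_\alpha|\vartheta_\alpha|<\infty$, then \eqref{eq:consistent} gives $\pi(\varphi)=\sum_\alpha\vartheta_\alpha$. For variance rates $\beta_1,\dots,\beta_d>0$ we write
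$$
D(\alpha)=\prod_{i=1}^d2^{-\beta_i\alpha_i},\qquad \delta(\alpha)=D(\alpha)^{1/2},\qquad \delta_B=\prod_{i\in B}2^{-\beta_i\alpha_i/2}.
$$
Every positive power of $\delta(\alpha)$ is summable over $\bbN_0^d$.

\section{Approach}\label{sec:approach}

We first recall the approximate coupling of \cite{jklz}. Let $(\mathsf Z_\alpha,Q_\alpha)$ be a probability space carrying variables $X_{\alpha(u)}\sim\mu_{\alpha(u)}$, $u\subseteq A$. On this space put $g_u=g_{\alpha(u)}(y|X_{\alpha(u)})$, $\varphi_u=\varphi_{\alpha(u)}(X_{\alpha(u)})$ and
$$
G=\max_{u\subseteq A}g_u,\qquad \Pi_\alpha(\dif z)\propto G(z)Q_\alpha(\dif z),\qquad H_u=\frac{g_u}{G},\qquad \bar H_u=\frac{H_u}{\Pi_\alpha(H_u)} .
$$
Then $\pi_{\alpha(u)}(\varphi_{\alpha(u)})=\Pi_\alpha(\bar H_u\varphi_u)$. The norm of $L^q(\Pi_\alpha)$ is written $\|\cdot\|_q$.

\subsection{Method and Analysis}

Let $(Z^j)_{j\geq0}$ be a Markov chain with initial law $\nu_\alpha$ and $\Pi_\alpha$-invariant kernel $\bbK_\alpha$. We discard the first half of the run and set $\Pi^N(f)=N^{-1}\sum_{j=N+1}^{2N}f(Z^j)$. The self-normalized estimator of \cite{jklz} is
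\begin{equation}\label{eq:est}
\wphi^N_\alpha=\sum_{u\subseteq A}(-1)^{|u|}\frac{\Pi^N(H_u\varphi_u)}{\Pi^N(H_u)} .
\end{equation}
The simplified estimator analyzed there has $\Pi_\alpha(H_u)$ in the denominators, and the bound stated for it is $CD(\alpha)/N$. For a fixed integer $m\geq1$, let $\wphi_\alpha^{N,m}$ be the median of $2m-1$ independent copies of \eqref{eq:est}. Thus $\wphi_\alpha^{N,1}=\wphi_\alpha^N$.

\begin{ass}[MIMCMC assumptions]
The following hold uniformly in $\alpha$.
\begin{itemize}
\item[\rm(\textbf{A1})] For all $u\subseteq A$, $\Pi_\alpha(H_u)\geq c$, and $\|\varphi_u\|_q\leq C_q$ for each $q<\infty$.
\item[\rm(\textbf{A2})] For some $p\in[2,\infty)$ and all $B\subseteq A$,
$\ \|[\bar H]_B\|_p+\|[\bar H\varphi]_B\|_p\leq C\delta_B$.
\item[\rm(\textbf{A3})] For some $\lambda<1$, $\|\bbK_\alpha f\|_2\leq\lambda\|f\|_2$ whenever $\Pi_\alpha(f)=0$. For some $p_0>1$, $\|\dif\nu_\alpha/\dif\Pi_\alpha\|_{p_0}\leq C$.
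\end{itemize}
We speak of the \emph{bounded case} if also $c\leq g_u\leq C$, $|\varphi_u|\leq C$ and $\dif\nu_\alpha/\dif\Pi_\alpha\leq C$.
\end{ass}

\begin{rem}[Relation to earlier assumptions]\label{rem:ass}
Under (A1) it is enough to check (A2) with $H$ in place of $\bar H$. Indeed, this gives $[\Pi_\alpha(H)]_B\leq C\delta_B$. The chain rule of Lemma \ref{lem:chain} gives the same bound for $1/\Pi_\alpha(H)$, and the product rule gives (A2).

Suppose now that all the $X_\alpha$ are defined under one law $Q$, that $c\leq g_\alpha\leq C$ and $|\varphi_\alpha|\leq C$, and that
$$
\|\Delta g_\alpha\|_{L^p(Q)}+\|\Delta(g_\alpha\varphi_\alpha)\|_{L^p(Q)}\leq C\delta(\alpha).
$$
For $p=2$ this is the setting of \cite{mismc,rmismc}. A difference $\Delta_B$ is a telescoping sum of multi-increments over the coordinates outside $B$, so its norm is at most $C\delta_B$. Hence (A1--2) hold. With $\nu_\alpha=Q$, (A3) holds for reversible kernels with a uniform minorization, as assumed in \cite{jklz}. The independence sampler with proposal $Q$ is one such kernel.
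\end{rem}

\begin{prop}[Main result]\label{prop:main}
Assume (A1--3). The following hold for all $\alpha$ and $N\geq1$.
\begin{itemize}
\item[\rm(i)] If $mp>2d$, then
$$
\bbE\big[(\wphi_\alpha^{N,m}-\vartheta_\alpha)^2\big]\leq C\Big(\frac{D(\alpha)}{N}+e^{-cN}\Big).
$$
\item[\rm(ii)] If $2\leq s<p$, then
$$
\bbE\big[(\wphi_\alpha^{N}-\vartheta_\alpha)^2\big]\leq C\Big(\frac{D(\alpha)}{N}+\sum_{k=2}^d\frac{D(\alpha)^{s/(2k)}}{N^{2k-1}}+e^{-cN}\Big).
$$
\item[\rm(iii)] If $p>2d$, then $|\bbE[\wphi_\alpha^N]-\vartheta_\alpha|\leq C(\delta(\alpha)/N+e^{-cN})$.
\end{itemize}
In the bounded case, {\rm(i)} holds for $mp\geq2d$, {\rm(ii)} holds with $s=p\geq2$, and both hold without the term $e^{-cN}$.
\end{prop}

The exponential terms are absorbed by the others once $N\geq C(1+\sum_i\alpha_i)$.

\begin{proof}
Put $\cR=\wphi_\alpha^N-\vartheta_\alpha$. Let $\bar\bbE$ and $\bar\bbP$ refer to the stationary chain. For a function $F$ of the chain and $q>0$, write $\|F\|_q=(\bar\bbE|F|^q)^{1/q}$.

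\emph{Reduction to stationarity.} Each ratio in \eqref{eq:est} is a convex combination of $N$ values of $\varphi_u$. By (A1),
\begin{equation}\label{eq:crude}
\|\cR\|_q\leq C_qN\qquad(q<\infty).
\end{equation}
By Lemma \ref{lem:mc}(c), replacing $\bbE$ by $\bar\bbE$ changes the means of $\cR$, $\cR^2$ and $|\cR|^{2/m}$ by at most $Ce^{-cN}$. In the bounded case we use instead $\bbE F\leq C\bar\bbE F$ for $F\geq0$, which needs no burn-in.

\emph{A pathwise bound.} Set $\bar\varphi_u=\Pi_\alpha(\bar H_u\varphi_u)$ and
$$
f_u=\big(\bar H_u(\varphi_u-\bar\varphi_u),\ \bar H_u-1\big),\qquad Y_u=(a_u,b_u)=\Pi^N(f_u).
$$
The $f_u$ are centred, and $\cR=\Delta\{a/(1+b)\}$. If $A=\emptyset$, then $\cR=a_\emptyset$ and $D(\alpha)=1$, so all claims follow from Lemma \ref{lem:mc}(a). Assume $A\neq\emptyset$.

By (A2), $[\bar\varphi]_B\leq C\delta_B$. The product rule of Lemma \ref{lem:chain} and (A1--2) give
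\begin{equation}\label{eq:f}
\|[f]_B\|_p\leq C\delta_B,\qquad \|[f]_B\|_q\leq C_q\quad(q<\infty).
\end{equation}
Since $\Delta_B$ commutes with $\Pi^N$, Lemma \ref{lem:mc}(a) yields
\begin{equation}\label{eq:Y}
\|[Y]_B\|_p\leq C\delta_BN^{-1/2},\qquad \|[Y]_\emptyset\|_q\leq C_qN^{-1/2}\quad(q<\infty).
\end{equation}
Let $\Omega=\{\min_ub_u\geq-1/2\}$. As $0\leq\bar H_u\leq C$, Lemma \ref{lem:mc}(b) gives $\bar\bbP(\Omega^c)\leq Ce^{-cN}$. By \eqref{eq:crude} and the Cauchy--Schwarz inequality, $\|\cR\one_{\Omega^c}\|_2\leq Ce^{-cN}$. On the half-plane $b\geq-1/2$, the derivatives of $a/(1+b)$ up to order $d$ are at most $C(1+|a|)$. The chain rule of Lemma \ref{lem:chain} therefore shows that, on $\Omega$,
\begin{equation}\label{eq:path}
|\cR|\leq C(1+[Y]_\emptyset)\sum_{\cP}\prod_{B\in\cP}[Y]_B ,
\end{equation}
where $\cP$ runs over the partitions of $A$. Note that $\prod_{B\in\cP}\delta_B=\delta(\alpha)$ for every $\cP$. In the bounded case we always have $1+b_u\geq c$ and $[Y]_\emptyset\leq C$. Then \eqref{eq:path} holds everywhere and without the factor $1+[Y]_\emptyset$, and no exponential terms arise.

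\emph{Proof of (i).} A partition has at most $d$ blocks, and $d/p<m/2$. H\"older's inequality, \eqref{eq:Y} and \eqref{eq:path} give $\|\cR\one_\Omega\|_{2/m}\leq C\delta(\alpha)N^{-1/2}$. In the bounded case $d/p\leq m/2$ suffices. Hence
$$
\bbE|\cR|^{2/m}\leq C\big\{(D(\alpha)/N)^{1/m}+e^{-cN}\big\}.
$$
Among independent copies $\cR_1,\dots,\cR_{2m-1}$, at least $m$ are no smaller in modulus than their median. Thus
$$
\bbE\big[(\wphi_\alpha^{N,m}-\vartheta_\alpha)^2\big]\leq\sum_{|I|=m}\bbE\prod_{i\in I}|\cR_i|^{2/m}=\binom{2m-1}{m}\big(\bbE|\cR|^{2/m}\big)^m ,
$$
which proves (i).

\emph{Proof of (ii).} Fix $s'\in(s,p)$. Interpolation between the two bounds in \eqref{eq:f} gives
$$
\|[f]_B\|_q\leq C_q\,\delta_B^{\min(1,s'/q)}\qquad(2\leq q<\infty).
$$
In the bounded case $[f]_B\leq C$, so this holds with $s'=s=p$. Each $[Y]_B$ is at most a sum of $2^{d+1}$ or fewer terms $|\Pi^N(\psi)|$, with $\psi$ a component of some $\Delta_Bf_u$. Applying Lemma \ref{lem:prod} to each product in \eqref{eq:path} proves (ii).

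\emph{Proof of (iii).} We have $\bar\bbE[\Delta a]=0$ and $\cR-\Delta a=-\Delta\{ab/(1+b)\}$. For $b\geq-1/2$, the gradient of $ab/(1+b)$ is at most $C(|a|+|b|)$ and its higher derivatives are at most $C(1+|a|)$. So, on $\Omega$,
$$
|\cR-\Delta a|\leq C[Y]_\emptyset[Y]_A+C(1+[Y]_\emptyset)\sum_{|\cP|\geq2}\prod_{B\in\cP}[Y]_B .
$$
By \eqref{eq:Y}, the right side has mean at most $C\delta(\alpha)/N$. The event $\Omega^c$ again contributes at most $Ce^{-cN}$.
\end{proof}

The next result shows that the moment conditions and the extra terms are necessary.

\begin{prop}[Sharpness]\label{prop:lower}
For any $d\geq1$, $p\geq2$ and $\beta_1,\dots,\beta_d>0$, there is a model in the bounded case of (A1--3) with the following properties.
\begin{itemize}
\item[\rm(i)] The chains are stationary and reversible, and $\bbK_\alpha(z,\cdot)\geq\frac12\Pi_\alpha$. For every bounded measurable $\psi$,
$\|\Delta\psi(X_\alpha)\|_{L^p(Q_\alpha)}\leq C\|\psi\|_\infty\delta(\alpha)$.
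\item[\rm(ii)] For each $k\in\{1,\dots,d\}$ and all small $t>0$ there is an $\alpha$ with $D(\alpha)^{p/(2k)}\asymp t$ such that
$$
\bbE\big[(\wphi_\alpha^{N,m}-\vartheta_\alpha)^2\big]\geq c_m\,N^{m-2k}D(\alpha)^{mp/(2k)}\qquad(m\geq1,\ k<N\leq1/t).
$$
\end{itemize}
\end{prop}

For $m=1$ this matches the $k$th term of Proposition \ref{prop:main}(ii); when $N>1/t$ that term is at most $CD(\alpha)/N$. Taking $k=d$ and $N=d+1$ shows that, over the bounded case,
$$
\text{the bound }CD(\alpha)/N\text{ holds for }\wphi_\alpha^{N,m}\text{ if and only if }mp\geq2d .
$$
By (i), the model satisfies the three assumptions of \cite[Proposition 3.1]{jklz}, with the same rate for all bounded test functions. The case $m=1$, $p=2$, $d\geq2$ thus disproves the conjecture made there.

\begin{proof}
\emph{The model.} Under each $Q_\alpha$, let $S,S',U,J$ be independent and uniform on $\{-1,1\}$, $\{-1,1\}$, $(0,1)$ and $\{1,\dots,d\}$ respectively. (The sign $S'$ is needed only in Proposition \ref{prop:cost}.) Put
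$$
x_i(n)=2^{-p\beta_in/2},\qquad\chi_\alpha=\one\{U<x_J(\alpha_J)\},\qquad X_\alpha=(S,S',U,J,\chi_\alpha).
$$
The limiting variable has $\chi=0$. The likelihood is $(1+\chi)/3$, that of a Bernoulli observation, and $\varphi=S$. Hence $\vartheta_\alpha=0$. Let $\nu_\alpha=\Pi_\alpha$. With probability $1/2$ the kernel draws afresh from $\Pi_\alpha$. Otherwise it keeps $U$ and draws $(S,S',J)$ from its conditional law under $\Pi_\alpha$. This kernel is reversible and satisfies (A3) with $\lambda=1/2$. Given the path of $(U,J)$, all the signs are independent and uniform.

On $\{J=i\}$, $X_\alpha$ depends on $\alpha$ only through $\alpha_i$. Therefore $[\psi(X)]_B=0$ if $|B|\geq2$, and
$$
[\psi(X)]_{\{i\}}\leq2\|\psi\|_\infty\one\{U<x_i(\alpha_i-1)\}.
$$
This proves (i) and, by Remark \ref{rem:ass}, (A2).

\emph{Choice of $\alpha$.} The interval $[t,2t]$ contains at most $C$ of the points $x_i(n)$. So it has a subinterval $E$ of length at least $ct$, and there are $\alpha_1,\dots,\alpha_k\geq1$, with $E\subseteq[x_i(\alpha_i),x_i(\alpha_i-1))$ for all $i\leq k$. Set $\alpha_i=0$ for $i>k$. Then $x_i(\alpha_i)\asymp t$ for $i\leq k$, so $D(\alpha)^{p/(2k)}\asymp t$. Let $t'=\max_{i\leq k}x_i(\alpha_i-1)\leq Ct$, and call a state \emph{ordinary} if $U\geq t'$. At an ordinary state every $H_u$ equals $1$. At a state with $U\in E$ and $J=i\leq k$, we have $H_u=(1+\one\{i\in u\})/2$.

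\emph{A rare event.} Number the retained states $1,\dots,N$. For $0\leq j\leq N-k$, let $\Omega_j$ be the event that state $j+i$ has $U\in E$, $J=i$ and $S=1$ for each $i=1,\dots,k$, and that all other states are ordinary. These events are disjoint. Since $1/2\leq\dif\Pi_\alpha/\dif Q_\alpha\leq2$, for small $t$ we have the following lower bounds.
\begin{itemize}
\item An ordinary state is followed by another with probability at least $1-t'$.
\item The first of the $k$ special states occurs with probability at least $ct$, whatever precedes it.
\item Each further special state follows, by the conditional update, with probability at least $1/(8d)$.
\item Any state is ordinary with probability at least $1/4$, whatever precedes it.
\end{itemize}
As $Nt\leq1$, these give $\bbP(\Omega_j)\geq ct(1-t')^N\geq ct$.

Let $\Sigma$ be the sum of $1-S$ over the ordinary states. On $\Omega_j$, the ratio with index $u$ in \eqref{eq:est} equals $1-\Sigma/(N-k/2+|u|/2)$. Therefore
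$$
\wphi_\alpha^N=-\Sigma\sum_{l=0}^k\binom kl\frac{(-1)^l}{N-k/2+l/2}
=-\frac{k!\,2^{-k}\,\Sigma}{\prod_{l=0}^k(N-k/2+l/2)}\leq-\frac{k!\,2^{-k}\,\Sigma}{N^{k+1}} .
$$
Given $\Omega_j$, symmetry shows that $\Sigma\geq N-k\geq N/(k+1)$ with probability at least $1/2$. Summing over $j$ gives $\bbP(\wphi_\alpha^N\leq-cN^{-k})\geq cNt$. If this event occurs in the first $m$ runs, then the median is at most $-cN^{-k}$ too. The MSE is thus at least $c_m(Nt)^mN^{-2k}$.
\end{proof}

\subsubsection{MIMC considerations}

For a finite $\cI\subset\bbN_0^d$ and deterministic sample sizes $N_\alpha\geq1$, use independent runs to form
$$
\wphi^{\rm MI}=\sum_{\alpha\in\cI}\wphi_\alpha^{N_\alpha,m}.
$$

\begin{ass}[MIMCMC rates]\label{ass:cost}
A draw from $\nu_\alpha$ or a step of $\bbK_\alpha$, with the evaluation of all $g_u$ and $\varphi_u$, costs at most $C\prod_i2^{\gamma_i\alpha_i}$. Here $\gamma_i>0$ and $r:=\max_i\gamma_i/\beta_i<1$.
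\end{ass}

We assume no separate bias rates $w_i$, and in particular not the condition $\sum_i\gamma_i/w_i\leq2$ of \cite{jklz}. As in \cite{mimc,mismc}, that condition is avoided by using total degree index sets. Define
$$
\eta(p,d)=\max_{1\leq k\leq d}\frac{(2k-p)_+}{k(2k-1)} .
$$

\begin{prop}[MIMCMC cost]\label{prop:cost}
Assume (A1--3) and Assumption \ref{ass:cost}, and let $\varepsilon>0$ be small.
\begin{itemize}
\item[\rm(i)] Let $mp>2d$, or $mp\geq2d$ in the bounded case. Then $\cI$ and $(N_\alpha)$ can be chosen so that $\bbE[(\wphi^{\rm MI}-\pi(\varphi))^2]\leq C\varepsilon^2$ at cost $\cO(\varepsilon^{-2})$.
\item[\rm(ii)] Let $m=1$, and suppose that $p>2$ or that we are in the bounded case. For every $\kappa>0$, the same MSE is attained at cost $\cO(\varepsilon^{-2}+\varepsilon^{-2r-\eta(p,d)-\kappa})$.
\item[\rm(iii)] For every $d$, $p\geq2$, $(\beta_i)$ and $r\in(0,1)$, there is a model in the bounded case, with cost $D(\alpha)^{-r}$ per step, for which the following holds. If $m=1$, every choice of $\cI$ and $(N_\alpha)$ with MSE at most $\varepsilon^2$ costs at least $c(\varepsilon^{-2}+\varepsilon^{-2r-\eta(p,d)})$.
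\end{itemize}
\end{prop}

The worst-case cost exponent of the original method is therefore $\max\{2,\,2r+\eta(p,d)\}$. For $d\geq2$ we have $\eta(2,d)=1/3$. So under second moment rates it has canonical cost for $r<5/6$, and in general does not for $r>5/6$. At $r=5/6$ we determine only the exponent. The median with $m=d+1$ has canonical cost for all $r<1$.

\begin{proof}
(i) Write $\delta=\delta(\alpha)$, so that a step costs at most $C\delta^{-2r}$. Choose $\kappa'>0$ with $(1+\kappa')r<1$, and set
$$
\tilde\varepsilon=\varepsilon^{1+\kappa'},\qquad\cI=\{\alpha:\delta\geq\tilde\varepsilon\},\qquad N_\alpha=\lceil\varepsilon^{-2}\delta^{1+r}+\log^2\varepsilon\rceil .
$$
Then $|\cI|\leq C|\log\varepsilon|^d$. By (A2), $|\vartheta_\alpha|\leq C\delta$, whence
$$
\sum_{\alpha\notin\cI}|\vartheta_\alpha|\leq C\varepsilon\sum_\alpha\delta^{\kappa'/(1+\kappa')}\leq C\varepsilon .
$$
By Minkowski's inequality and Proposition \ref{prop:main}(i), the sampling error has $L^2$ norm at most
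$$
C\varepsilon\sum_\alpha\delta^{(1-r)/2}+C|\cI|e^{-c\log^2\varepsilon}\leq C\varepsilon .
$$
The cost is at most $C\varepsilon^{-2}\sum_\alpha\delta^{1-r}+C|\cI|\tilde\varepsilon^{-2r}\log^2\varepsilon=\cO(\varepsilon^{-2})$.

(ii) Take $s$ as in Proposition \ref{prop:main}(ii). Keep $\cI$, and add $\sum_{k=2}^d\lceil n_k\rceil$ to $N_\alpha$, where $n_k=(\tilde\varepsilon^{-2}\delta^{s/k})^{1/(2k-1)}$. Each extra term in that proposition is then at most $\tilde\varepsilon^2$. Together they add at most $C|\cI|\tilde\varepsilon\leq C\varepsilon$ to the $L^2$ error. The extra cost $n_k\delta^{-2r}$ is a monomial in $\delta\in[\tilde\varepsilon,1]$, and so is largest at an endpoint. Hence it is at most $\tilde\varepsilon^{-2/3}+\tilde\varepsilon^{-2r-\eta(s,d)}$. Sum over $\cI$, and take $s$ close enough to $p$ and $\kappa'$ small enough.

(iii) In the model of Proposition \ref{prop:lower}, change the test function to
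$$
\varphi_\alpha=S+(1+S')\zeta_\alpha,\qquad\zeta_\alpha=\sum_{\alpha'\leq\alpha}\delta(\alpha').
$$
Since $[\zeta]_B\leq C\delta_B$, (A2) still holds by the product rule. Now $\vartheta_\alpha=\delta(\alpha)$ and $\wphi_\alpha^{N_\alpha}=\delta(\alpha)+T_\alpha+T'_\alpha$, where $T_\alpha$ and $T'_\alpha$ are the estimators \eqref{eq:est} for $S$ and for $S'\zeta_\alpha$. Given the path of $(U,J)$, these two are independent and centred. The MSE therefore equals
\begin{equation}\label{eq:mselower}
\Big(\sum_{\alpha\notin\cI}\delta(\alpha)\Big)^2+\sum_{\alpha\in\cI}\big(\bbE[T_\alpha^2]+\bbE[(T'_\alpha)^2]\big).
\end{equation}
Suppose this is at most $\varepsilon^2$. Then $0\in\cI$, and $\bbE[T_0^2]=1/N_0$ forces $N_0\geq\varepsilon^{-2}$.

Fix $k\leq d$, and take the index $\alpha$ of Proposition \ref{prop:lower}(ii) for $t=\Lambda\varepsilon^{p/k}$. If $\Lambda$ is a large enough constant, then $2\sqrt d\,\varepsilon\leq\delta(\alpha)\leq C\varepsilon$, so $\alpha\in\cI$ by \eqref{eq:mselower}. If $N_\alpha\leq k$, then with probability at least $1/2$ all retained states are ordinary, in which case $T'_\alpha=\delta(\alpha)\Pi^{N_\alpha}(S')$. This would give $\bbE[(T'_\alpha)^2]\geq\delta(\alpha)^2/(2d)>\varepsilon^2$. Thus $N_\alpha>k$.

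By Proposition \ref{prop:lower}(ii), either $N_\alpha>1/t$ or $ctN_\alpha^{1-2k}\leq\varepsilon^2$. Since $p\geq(2k-p)/(2k-1)$, both alternatives give
$$
N_\alpha\geq c\,\varepsilon^{-(2k-p)_+/(k(2k-1))}.
$$
Each step at this index costs at least $c\varepsilon^{-2r}$. Maximizing over $k$ completes the proof.
\end{proof}

\section{Results for an SPDE}\label{sec:spde}

We return to the example of \cite[Section 4]{jklz}, namely
$$
\partial_tv=\partial_x^2v+\theta v+\dot W,\qquad(x,t)\in[0,1]^2,\qquad\theta=1/2,
$$
with Dirichlet boundary conditions and space-time white noise $\dot W$. In the basis $\sqrt2\sin(k\pi x)$ the coefficients solve $\dif v_k=-(\lambda_k-\theta)v_k\,\dif t+\dif w_k$, where $\lambda_k=\pi^2k^2$ and the $w_k$ are independent Brownian motions. The initial coefficients are deterministic and bounded in $k$. Let $\mathcal G$ collect the values of $v$ at $x=1/3$ and $x=2/3$, at finitely many positive times on the coarsest time grid. The likelihood and test function are
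$$
g=\exp\{-|y-\mathcal G|^2/(2\tau^2)\},\qquad\varphi=\sum_{k\geq1}k^{-1}v_k(1)\sqrt2\sin(k\pi/2).
$$
Index $\alpha$ keeps $K_\alpha=K_02^{\alpha_1}$ modes and uses $M_\alpha=M_02^{\alpha_2}$ steps of the exponential Euler scheme \cite{jk}. With $h=1/M_\alpha$ and $t_n=nh$,
\begin{equation}\label{eq:scheme}
v^h_k(t_{n+1})=\Big(e^{-\lambda_kh}+\theta\frac{1-e^{-\lambda_kh}}{\lambda_k}\Big)v_k^h(t_n)+\int_{t_n}^{t_{n+1}}e^{-\lambda_k(t_{n+1}-s)}\dif w_k(s).
\end{equation}
All resolutions share the $w_k$. A noise term for step $2h$ is a linear combination of two noise terms for step $h$. So all the approximations in one multi-increment are affine functions of a vector $z\sim Q_\alpha=N(0,I)$ of dimension $K_\alpha M_\alpha$.

As in \cite{jklz}, $\bbK_\alpha$ is the preconditioned Crank--Nicolson (pCN) kernel. For a fixed $\rho\in(0,1)$, it proposes $z'=\sqrt{1-\rho}\,z+\sqrt\rho\,\xi$ with $\xi\sim N(0,I)$, and accepts with probability $\min\{1,G(z')/G(z)\}$. We start from the prior, $\nu_\alpha=Q_\alpha$. A step costs $\cO(2^{\alpha_1+\alpha_2})$. In \cite{jklz} the mixed rate is postulated and checked numerically, and the cost obtained is $\cO(\varepsilon^{-3})$.

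\begin{prop}[SPDE cost]\label{prop:spde}
For any $y$ and $\tau>0$, the self-normalized estimator ($m=1$) attains MSE $\cO(\varepsilon^2)$ in this example at cost $\cO(\varepsilon^{-2}\log^2\varepsilon)$.
\end{prop}

\begin{proof}
By Lemmas \ref{lem:rates} and \ref{lem:gap}, \eqref{eq:consistent} and (A1--3) hold with $(\beta_1,\beta_2)=(1,2)$ and every finite $p$. Here $r=1$, so we use Proposition \ref{prop:main} directly. Let $L=\lceil2\log_2(1/\varepsilon)\rceil$ and
$$
\cI=\{\alpha:\alpha_1+\tfrac32\alpha_2\leq L\},\qquad N_\alpha=\lceil\varepsilon^{-2}L\,2^{-\alpha_1-3\alpha_2/2}\rceil+L^2 .
$$
In each sum below we sum over $\alpha_1$ first. The truncation error is at most
$$
C\sum_{\alpha\notin\cI}2^{-\alpha_1/2-\alpha_2}\leq C\sum_{\alpha_2\geq0}2^{-L/2-\alpha_2/4}\leq C\varepsilon .
$$
The exponential terms contribute at most $CL^2e^{-cL^2}\leq C\varepsilon^2$. Apart from these, independence and Proposition \ref{prop:main}(i) bound the variance by
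$$
C\sum_{\alpha\in\cI}\frac{D(\alpha)}{N_\alpha}\leq\frac{C\varepsilon^2}{L}\sum_{\alpha\in\cI}2^{-\alpha_2/2}\leq C\varepsilon^2,
$$
and Proposition \ref{prop:main}(iii) bounds the sampling bias by
$$
C\sum_{\alpha\in\cI}\frac{\delta(\alpha)}{N_\alpha}\leq C\varepsilon^2\sum_{\alpha\in\cI}2^{(\alpha_1+\alpha_2)/2}\leq C\varepsilon^22^{L/2}\leq C\varepsilon .
$$
The cost is at most $C\varepsilon^{-2}L\sum_{\cI}2^{-\alpha_2/2}+CL^2\sum_{\cI}2^{\alpha_1+\alpha_2}\leq C\varepsilon^{-2}L^2$.
\end{proof}

\appendix

\section{Technical Results}

\begin{lem}[Product and chain rules]\label{lem:chain}
For real families, $[xx']_B\leq\sum_{B'\subseteq B}[x]_{B'}[x']_{B\setminus B'}$. Let $(x_u)$ be a family in $\bbR^n$, and let $F$ be smooth near its convex hull, with derivatives of orders $1,\dots,d$ of norm at most $M$ on that hull. Then for $B\neq\emptyset$,
$$
[F(x)]_B\leq M\sum_{\cP}\prod_{B'\in\cP}[x]_{B'},
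$$
where $\cP$ runs over the partitions of $B$.
\end{lem}

\begin{proof}
For $t\in[0,1]^A$ let $x(t)=\sum_ux_u\prod_{i\in u}t_i\prod_{i\in A\setminus u}(1-t_i)$, which lies in the convex hull. Write $\partial_B=\prod_{i\in B}\partial/\partial t_i$. Up to sign, $\partial_{B'}x(t)$ is a convex combination of the $\Delta_{B'}x_u$, so $|\partial_{B'}x(t)|\leq[x]_{B'}$. Up to sign, $\Delta_BF(x)_u$ is the integral of $\partial_BF(x(t))$ over a $|B|$-dimensional face of the cube. The formula of Fa\`a di Bruno gives the second claim. The Leibniz formula for $x(t)x'(t)$ gives the first.
\end{proof}

The next lemma collects known facts. Part (a) is a case of Shao's Rosenthal inequality for $\rho$-mixing sequences \cite{shao}; we include a proof to show that the constant is uniform in $\alpha$. Part (b) is the Hoeffding inequality of Fan, Jiang and Sun \cite{fjs}. Norms of functions of the chain are again taken under the stationary law.

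\begin{lem}[Ergodic averages]\label{lem:mc}
Assume (A3).
\begin{itemize}
\item[\rm(a)] If $\Pi_\alpha(f)=0$ and $2\leq q<\infty$, then $\|\Pi^N(f)\|_q\leq C_q(N^{-1/2}\|f\|_2+N^{1/q-1}\|f\|_q)$.
\item[\rm(b)] If $0\leq f\leq M$ and $t>0$, then $\bar\bbP(\Pi^N(f)<\Pi_\alpha(f)-t)\leq\exp\big(-\frac{1-\lambda}{1+\lambda}\frac{2Nt^2}{M^2}\big)$.
\item[\rm(c)] If $F$ is a function of $Z^{N+1},\dots,Z^{2N}$, then $|\bbE F-\bar\bbE F|\leq Ce^{-cN}\|F\|_{p_0/(p_0-1)}$.
\end{itemize}
\end{lem}

\begin{proof}
The operator $\bbK_\alpha^n-\Pi_\alpha$ has norm at most $\lambda^n$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. By the Riesz--Thorin theorem its norm on $L^q$, $1<q<\infty$, is at most $2e^{-c_qn}$. Applying this to $z\mapsto\bbE[F|Z^N=z]$ and using H\"older's inequality gives (c).

For (a), write $\mathsf Sf=N\Pi^N(f)$ and $|f|_q=N^{1/q}\|f\|_q$. The map $f\mapsto\mathsf S(f-\Pi_\alpha(f))$ has norm at most $2N$ on $L^1$. Summing covariances shows that it has norm at most $C\sqrt N$ on $L^2$. By interpolation, $\|\mathsf Sf\|_q\leq C|f|_q$ for centred $f$ and $1\leq q\leq2$.

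For $q>2$ we prove $\|\mathsf Sf\|_q\leq C(|f|_2+|f|_q)$ by induction on $\lceil\log_2q\rceil$. Let $\hat f=\sum_{n\geq0}\bbK_\alpha^nf$, so that $\|\hat f\|_2\leq C\|f\|_2$ and $\|\hat f\|_q\leq C\|f\|_q$. Then
$$
\mathsf Sf=\sum_{j=N+1}^{2N}\{\hat f(Z^j)-\bbK_\alpha\hat f(Z^{j-1})\}+\bbK_\alpha\hat f(Z^N)-\bbK_\alpha\hat f(Z^{2N}).
$$
The summands are martingale differences with conditional variances at most $w(Z^{j-1})$, where $w=\bbK_\alpha(\hat f^2)$. For martingale differences $d_j$, Burkholder's inequality \cite{burk} states that
$$
\Big\|\sum_jd_j\Big\|_q\leq C_q\Big\|\sum_j\bbE[d_j^2|\mathcal F_{j-1}]\Big\|_{q/2}^{1/2}+C_q\Big(\sum_j\|d_j\|_q^q\Big)^{1/q}.
$$
By stationarity, $\|\mathsf Sf\|_q\leq C(\|\mathsf Sw\|_{q/2}^{1/2}+|f|_q)$. Apply the bound for exponent $q/2$ to $w-\Pi_\alpha(w)$, and use $|w|_2\leq|w|_1+|w|_{q/2}$ if $q>4$. This gives
$\|\mathsf Sw\|_{q/2}\leq C(|w|_1+|w|_{q/2})\leq C(|f|_2^2+|f|_q^2)$, as required.
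\end{proof}

\begin{lem}[Products of averages]\label{lem:prod}
Assume (A3). Let $1\leq n\leq d$ and $2\leq s\leq s'$, and let $\epsilon_1,\dots,\epsilon_n\in(0,1]$ have product $\delta$. Let $f_1,\dots,f_n$ be centred, with $\|f_j\|_q\leq C_q\epsilon_j^{\min(1,s'/q)}$ for all $q\in[2,\infty)$. Suppose either that $W=1$, or that $s'>s$ and $\|W\|_q\leq C_q$ for all $q<\infty$. Then
$$
\Big\|W\prod_{j=1}^n\Pi^N(f_j)\Big\|_2\leq C\Big(\delta N^{-1/2}+\sum_{k=2}^nT_k\Big),\qquad T_k=N^{1/2-k}\delta^{s/(2k)} .
$$
\end{lem}

\begin{proof}
Let $E_j=\{|f_j|>\epsilon_j\sqrt N\}$. Since $\|f_j\|_2\leq C\epsilon_j$, we have $\Pi_\alpha(E_j)\leq C/N$. Write $f_j=f'_j+f''_j$, where $f_j'$ and $f_j''$ are the centred versions of $f_j\one_{E_j^c}$ and $f_j\one_{E_j}$. For $q\geq2$,
$$
\|f_j\one_{E_j^c}\|_q\leq(\epsilon_j\sqrt N)^{1-2/q}\|f_j\|_2^{2/q}\leq C\epsilon_jN^{1/2-1/q},\qquad
\|f_j\one_{E_j}\|_2\leq CN^{1/q-1/2}\|f_j\|_q .
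$$
By Lemma \ref{lem:mc}(a), for every $q\in[2,\infty)$,
$$
\|\Pi^N(f'_j)\|_q\leq C_q\epsilon_jN^{-1/2},\qquad\|\Pi^N(f''_j)\|_q\leq C_qN^{1/q-1}\epsilon_j^{\min(1,s'/q)} .
$$
Expand the product, and consider a term with exactly $k$ factors $\Pi^N(f''_j)$. If $k=0$, its $L^2$ norm is at most $C\delta N^{-1/2}$. If $k\geq1$, apply H\"older's inequality with exponent $q>2k$ for these factors and large finite exponents for the others. The norm is at most
\begin{equation}\label{eq:holder}
CN^{-(n-k)/2}\,N^{k/q-k}\,\delta^{\min(1,s'/q)} .
\end{equation}
If $k=n$ and $W=1$, there are no other factors and $q=2k$ is also allowed.

If $s'>s$ or $k=n$, we may therefore take $q=2ks'/s$, and \eqref{eq:holder} is at most $C(\delta N^{-1/2}+T_k)$. Otherwise $s'=s$ and $k<n$, and we take $1/q=1/(4k)+1/(4k+4)$. As $k/q<1/2\leq(n-k)/2$, \eqref{eq:holder} is then at most
$$
CN^{-k}(\delta+\delta^{s/q})=C\big(\delta N^{-k}+\sqrt{T_kT_{k+1}}\big)\leq C(\delta N^{-1/2}+T_k+T_{k+1}).
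$$
Finally, $T_1\leq\delta N^{-1/2}$ because $s\geq2$.
\end{proof}

\section{Verification of the assumptions for the SPDE}

Mixed rates for forward problems with semilinear SPDEs are studied in \cite{hhp}. For the present linear equation with point observations a direct calculation suffices.

\begin{lem}[Mixed rates]\label{lem:rates}
In the setting of Section \ref{sec:spde}, \eqref{eq:consistent} and (A1--2) hold with $(\beta_1,\beta_2)=(1,2)$ and every $p\in[2,\infty)$.
\end{lem}

\begin{proof}
\emph{One mode.} Let $t=nh$ be an observation time or $1$. We claim that
\begin{equation}\label{eq:mode}
|\bbE v_k(t)|+\Var\,v_k(t)\leq\frac C{\lambda_k},\quad|\bbE[v_k^h(t)-v_k(t)]|\leq\frac{Ch}{\lambda_k},\quad\Var[v_k^h(t)-v_k(t)]\leq\frac{Ch^2}{\lambda_k}.
\end{equation}
The first bound follows from the explicit Ornstein--Uhlenbeck solution, and its variance part holds at all times. Let $a$ be the multiplier in \eqref{eq:scheme}, and put $b=e^{-(\lambda_k-\theta)h}$ and $\omega=\min(1,\lambda_kh)$. Then $1-a=(1-\theta/\lambda_k)(1-e^{-\lambda_kh})\geq c\omega$, and
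$$
0\leq a-b=\theta\int_0^he^{-\lambda_k(h-s)}\big(1-e^{-(\lambda_k-\theta)s}\big)\dif s\leq\frac{\omega^2}{\lambda_k}.
$$
Hence
$$
0\leq a^n-b^n\leq n(a-b)a^{n-1}\leq\frac{C(n\omega)^2e^{-cn\omega}}{n\lambda_k}\leq\frac{Ch}{t\lambda_k},
$$
which is the second bound. The centred error $E_j$ at time $t_j$ satisfies $E_0=0$ and
$$
E_{j+1}=aE_j+(a-b)\{v_k(t_j)-\bbE v_k(t_j)\}+\zeta_j .
$$
Here the $\zeta_j$ are independent and centred, with variance $\int_0^h(e^{-\lambda_ks}-e^{-(\lambda_k-\theta)s})^2\dif s\leq Ch^2\omega/\lambda_k$. Summing the geometric series gives
$(\bbE E_n^2)^{1/2}\leq C\omega\lambda_k^{-3/2}+Ch\lambda_k^{-1/2}\leq Ch\lambda_k^{-1/2}$. This proves \eqref{eq:mode}.

\emph{Sums of modes.} Each component of $V_\alpha=(\mathcal G_\alpha,\varphi_\alpha)$ has the form $\sum_{k\leq K_\alpha}c_kv_k^h(t)$ with $|c_k|\leq\sqrt2$. The modes are independent, and $\sum_{k>K}\lambda_k^{-1}\leq C/K$. By \eqref{eq:mode}, $V_\alpha$ converges in $L^2$ to $(\mathcal G,\varphi)$. This gives \eqref{eq:consistent}, as the likelihood is a bounded Lipschitz function of $\mathcal G$. Also by \eqref{eq:mode}, the $L^2$ norms of $V_\alpha$ and of its spatial, temporal and mixed differences are at most $C$, $CK_\alpha^{-1/2}$, $Ch$ and $ChK_\alpha^{-1/2}$. All of these are Gaussian, so
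$$
\|[V]_B\|_{L^q(Q_\alpha)}\leq C_q\delta_B\qquad(B\subseteq A,\ q<\infty).
$$

\emph{The weights.} By the product rule, the same bounds hold for $\ell_u=\log g_u=-|y-\mathcal G_u|^2/(2\tau^2)$. Jensen's inequality gives $Q_\alpha(g_u)\geq\exp Q_\alpha(\ell_u)\geq c$. As $G\leq1$, it follows that $\Pi_\alpha(H_u)=Q_\alpha(g_u)/Q_\alpha(G)\geq c$ and $\Pi_\alpha\leq CQ_\alpha$. This proves (A1).

Put $l_u=\ell_u-\log G\leq0$. Then $H_u=e^{l_u}$, and $[l]_B=[\ell]_B$ for $B\neq\emptyset$. On $\{l\leq0\}$, the derivatives of $e^l$ and of $(l,\varphi)\mapsto e^l\varphi$ are at most $C(1+|\varphi|)$. The chain rule and H\"older's inequality give $\|[H]_B\|_p+\|[H\varphi]_B\|_p\leq C_p\delta_B$. Now (A2) follows from Remark \ref{rem:ass}.
\end{proof}

Dimension-independent spectral gaps for pCN are proved in \cite{hsv,alpw,kr}, the last two under convexity or quasiconvexity of the potential. Our potential $-\log G$ is a minimum of quadratics and changes with $\alpha$, so we give a direct argument for this example.

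\begin{lem}[The pCN chain]\label{lem:gap}
In the setting of Section \ref{sec:spde}, (A3) holds.
\end{lem}

\begin{proof}
Under $Q_\alpha$, each $\mathcal G_u$ is a Gaussian vector of fixed dimension, with mean and covariance bounded uniformly in $\alpha$. For $p_0>1$ close enough to $1$ we therefore have
$\|\dif Q_\alpha/\dif\Pi_\alpha\|_{p_0}^{p_0}\leq Q_\alpha(g_\emptyset^{1-p_0})\leq C$. It remains to bound the spectral gap.

\emph{A Gaussian minorant.} Let $\sigma=\sqrt{1-\rho}$, $\kappa=\sqrt\rho/(1-\sigma)$ and $\underline g=\prod_ug_u\leq1$. The proposal is $z'=\sigma z+(1-\sigma)\kappa\xi$. Each $\ell_u$ is concave and non-positive, so $\ell_u(z')\geq\ell_u(z)+\ell_u(\kappa\xi)$. The acceptance probability is thus at least $\underline g(\kappa\xi)$. By Jensen's inequality, the measure $\underline g(\kappa\xi)Q_\alpha(\dif\xi)$ has mass at least $c$. After normalization it is Gaussian with precision matrix at most $CI$. Consequently
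$$
\bbK_\alpha(z,\cdot)\geq cR(z,\cdot),\qquad R(z,\cdot)=N(\sigma z+z_0,\Gamma),
$$
for some vector $z_0$ and some $\Gamma\geq cI$. For bounded measurable $f$, put $\mathcal D(z)=\int\{f(z')-f(z)\}^2R(z,\dif z')$. Then $|f-Rf|^2\leq\mathcal D$. Moreover
$$
\nabla Rf(z)=\sigma\int\{f(z')-f(z)\}\,\Gamma^{-1}(z'-\sigma z-z_0)\,R(z,\dif z').
$$
The Cauchy--Schwarz inequality along each unit vector gives $|\nabla Rf|^2\leq\|\Gamma^{-1}\|\mathcal D\leq C\mathcal D$.

\emph{A Poincar\'e inequality.} The law $P_u=\bar H_u\Pi_\alpha\propto g_uQ_\alpha$ is Gaussian with covariance at most $I$. So $\Var_{P_u}F\leq P_u(|\nabla F|^2)$ for smooth bounded $F$. Every $P_u$ dominates $\underline gQ_\alpha$, which has mass at least $c$. Integrating against this common part gives
$|P_u(F)-P_\emptyset(F)|^2\leq C(\Var_{P_u}F+\Var_{P_\emptyset}F)$. Since $\Pi_\alpha\leq\sum_uP_u\leq C\Pi_\alpha$,
$$
\Var_{\Pi_\alpha}F\leq\sum_uP_u\big(|F-P_\emptyset(F)|^2\big)\leq C\,\Pi_\alpha(|\nabla F|^2).
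$$
Taking $F=Rf$, we obtain
$$
\Var_{\Pi_\alpha}f\leq2\|f-Rf\|_2^2+2\Var_{\Pi_\alpha}(Rf)\leq C\,\Pi_\alpha(\mathcal D)\leq C\langle f,(I-\bbK_\alpha)f\rangle_{\Pi_\alpha}.
$$
By density this extends to all $f\in L^2(\Pi_\alpha)$.

\emph{Positivity.} We use the argument of \cite{ru}. The proposal kernel $\mathsf P$ is an Ornstein--Uhlenbeck transition operator, and so is positive semidefinite on $L^2(Q_\alpha)$. Dropping the non-negative contribution of rejections,
$$
Q_\alpha(G)\,\langle f,\bbK_\alpha f\rangle_{\Pi_\alpha}\geq\int_0^1\big\langle f\one_{\{G>t\}},\mathsf P(f\one_{\{G>t\}})\big\rangle_{Q_\alpha}\dif t\geq0 .
$$
On centred functions, the self-adjoint operator $\bbK_\alpha$ therefore has spectrum in $[0,1-c]$.
\end{proof}

\end{document}
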